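\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Generalization of Gradient Descent Beyond the Kernel Regime:\\ Three Layers Succeed Where Two Layers Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-layer neural networks (NNs) of bounded norm can be learned with excess risk $\cO(1/\sqrt n)$, in any dimension, by regularized empirical risk minimization. We ask whether unregularized gradient descent (GD) can do the same, and we obtain opposite answers for two and three layers. For two-layer NNs with fixed output weights and symmetric Gaussian initialization, GD attains no dimension-free polynomial rate. This holds for every width, every scaling between the kernel and mean-field ones, and every stopping time. If output weights and biases are also trained, it holds for at least $n$ iterations. In contrast, a fully-connected three-layer NN with a mirrored Gaussian initialization attains the optimal rate $\cO(1/\sqrt n)$ within $n$ iterations of GD or stochastic GD. The result holds for every distribution with normalized inputs and bounded labels, and uses no weight decay, injected noise, projection or convergence assumption. The required width is $\exp(\cO(\sqrt n))$, independently of the dimension. For noiseless labels, stochastic GD attains the rate $\cO(1/n)$.
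\end{abstract}

\section{Introduction}
A two-layer neural network (NN) with weights of bounded norm can be learned from $n$ examples with excess risk $\cO(1/\sqrt n)$, whatever the input dimension \cite{bach,barron}. The estimator behind this statement is a global minimizer of a regularized empirical risk. In practice, networks are trained by gradient descent (GD) or stochastic gradient descent (SGD) from a random point, often with early stopping as the only regularizer. A basic question is whether these algorithms enjoy the same guarantee.

The neural tangent kernel approach gives sharp rates for GD, even with deep networks \cite{zhou1,zhou2}, but for targets in a kernel space. Kernel and random feature methods cannot efficiently learn all two-layer NNs of moderate norm \cite{bach,yehudai}. The mean-field approach does reach this class. However, its general results assume that the dynamics converges \cite{cb18,cb20,petit}, or modify the algorithm by regularization and noise \cite{chizatL,mei,wei}, or slow down or forbid the rotation of the neurons \cite{chizatS,telgarsky}.

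A third approach uses algorithmic stability \cite{lei,richards}. Wang, Lei, Wang, Ying and Zhou \cite{wang} developed it for two-layer and three-layer NNs of width $m$ with a scaling factor $m^{-c}$. They assume that the target weights satisfy $\|W^*\|_2\le m^{1/2-\mu}$, prove the rate $\cO(1/\sqrt n)$ when $\mu$ is large enough, and ask whether it persists for small $\mu$. The endpoint $\mu=0$, $c=1$ is of particular interest, because the targets then form a fixed norm ball of two-layer NNs. At this endpoint their question is the one in our first paragraph.

\medskip\noindent\textbf{Contributions.} We answer this question negatively for two layers and positively for three.

$\bullet$ For the two-layer NNs of \cite{wang} with symmetric Gaussian initialization, the worst-case excess risk of GD on the norm ball is $n^{-o(1)}$ (Theorem~\ref{thm:lower}). For each $n$, one distribution defeats all widths, scalings, stable step sizes and stopping times. The bound concerns exact GD and uses no computational assumption.

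$\bullet$ For a three-layer NN with dense, mirrored Gaussian weights, both GD and SGD attain the optimal rate $\cO(1/\sqrt n)$ on the norm ball within $n$ iterations (Theorem~\ref{thm:excess} and Corollary~\ref{cor:ball}). Neither the rate nor the width depends on the dimension. To our knowledge, this is the first such guarantee for unregularized GD on a fully-connected network with Gaussian weights.

$\bullet$ We identify the role of the extra layer. It ties together the outgoing weights of mirrored neurons, and GD then reweights the first-layer features multiplicatively. The implicit regularizer is the relative entropy to the Gaussian initialization, which charges only $\|w\|_2^2/2$ for moving to a feature with weight $w$.

\section{Problem Formulation}
Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d.\ from a distribution $P$ on $\R^d\times\R$. The population and empirical risks of a predictor $f$ are
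\[
L(f)=\tfrac12\E(f(x)-y)^2,\qquad L_S(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .
\]
\begin{ass}[Inputs and labels]\label{ass:data}
Almost surely, $\|x\|_2=1$ and $|y|\le1$.
\end{ass}
This assumption is in force throughout. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\sigma=\tanh$, and $\hat f=\max\{-1,\min\{1,f\}\}$. This clipping is applied to predictions only, never during training.

\medskip\noindent\textbf{Two-layer NNs.} For even $m$ and $c\in[1/2,1]$, let
\[
f_W(x)=\frac1{m^c}\sum_{k=1}^m a_k\sigma(w_k\cdot x+b_k).
\]
We use the symmetric initialization of \cite{lazy}. For $k\le m/2$, the $(w_k,b_k)$ are independent standard Gaussian vectors and $a_k=1$. Neuron $k+m/2$ is a copy of neuron $k$ with $a_{k+m/2}=-1$.

In the \emph{basic model}, which is that of \cite{wang}, there are no biases, the $a_k$ are fixed, and the $w_k$ are trained with step size $\eta$. In the \emph{full model}, the three groups $a,w,b$ are trained with three arbitrary step sizes in $[0,\eta]$.

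\medskip\noindent\textbf{Three-layer NNs.} For $c\in(1/2,1]$, let
\begin{equation}\label{eq:three}
f_W(x)=a^\top\sigma\Big(\frac1{m^c}W^{(2)}\sigma_1\Big(\frac1{m^c}W^{(1)}x+b\Big)\Big).
\end{equation}
The hidden layers have $2m$ and $m^2$ neurons. The activation $\sigma_1$ is either $\tanh$ or the softplus $\log(1+e^z)$. All of $W=(W^{(1)},b,W^{(2)},a)$ are trained with the same step size.

For the initialization, let $G\in\R^{m\times d}$ and $\beta\in\R^m$ have independent $N(0,1)$ entries, and let $V\in\R^{m^2\times m}$ have independent $N(0,m^{-2})$ entries. We set
\begin{equation}\label{eq:init}
\frac{W^{(1)}}{m^c}=\begin{pmatrix}G\\ G\end{pmatrix},\qquad
b=\begin{pmatrix}\beta+m^{-1/2}\mathbf 1\\ \beta-m^{-1/2}\mathbf 1\end{pmatrix},\qquad
\frac{W^{(2)}}{m^c}=\frac{(V,\,-V)}{\sqrt2},\qquad a=0 .
\end{equation}

\begin{definition}[GD and SGD]
The update is $W_{t+1}=W_t-\eta\nabla L_t(f_{W_t})$. For GD, $L_t=L_S$. For SGD, $L_t$ is the loss on the single example $(x_{t+1},y_{t+1})$, where $0\le t<n$. We write $f_t=f_{W_t}$.
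\end{definition}

\noindent\textbf{Target of Analysis.} We study the excess population risk $L(\hat f_t)-L(g)$. The comparator is a two-layer NN $g(x)=\sum_k\alpha_k\sigma(w_k\cdot x)$ of any finite width, and its complexity is
\[
\cC_p(g)=\sum_k|\alpha_k|(1+\|w_k\|_2)^p,\qquad p\in\{2,3\}.
\]
A basic network of width $K$ with $c=1$ and $\|W^*\|_2\le\sqrt K$ satisfies $\cC_2(g)\le4$. This is the case $\mu=0$ of \cite{wang}.

\section{Main Results}
\subsection{Two-layer Neural Networks with Scaling Parameters}
Our first theorem, proved in Appendix~\ref{app:two}, rules out every polynomial rate.

\begin{theorem}[Lower bound on the excess population risk]\label{thm:lower}
For every $\epsilon>0$ and every $n\ge n_0(\epsilon)$, there are distributions $P_1$ with $d=n+2$ and $P_2$ with $d=2$ whose regression functions are two-layer NNs $g$ with $\cC_3(g)\le1$, such that the following holds. Let $m$ be even, $c\in[1/2,1]$ and $0<\eta\le m^{2c-1}/3$.
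\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the basic model is trained by GD on $P_1$, then with probability at least $1/2$,
\[
L(\hat f_t)-L(g)\ge n^{-\epsilon}\quad\text{for all }t\ge0 .
\]
\item If the full model is trained by GD on $P_2$, then with probability at least $1/2$ the same inequality holds for all $t$ with $\eta t\,m^{1-2c}\le n$, and in particular for all $t\le n$.
\end{enumerate}
Both statements also hold without clipping.
\end{theorem}

\noindent\textbf{Interpretation of the Results:} The step sizes include all those allowed in \cite{wang}. The target also lies in their class with $\mu=0$, up to a rounding error $\cO_\epsilon(m^{-c})$. Indeed, replace its $k$-th neuron by $\lfloor|\alpha_k|m^c\rfloor$ copies, absorb the signs into the weights, and set the unused weights to zero. The resulting matrix has norm at most $\sqrt m$. Hence no improvement of the analysis can extend their dimension-free two-layer rate to $\mu=0$. Since part (a) holds for all $t$ at once, even an oracle choice of the stopping time fails.

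\medskip\noindent\textbf{Comparison with the Existing Work:} Lower bounds for kernels \cite{yehudai} do not by themselves cover the scaling $c=1$ or unbounded training times. Arguments based on uninformative gradients \cite{failures} concern inexact gradients and a limited number of steps. Holzm\"uller and Steinwart \cite{holz} proved that GD is inconsistent for two-layer ReLU NNs whose biases start at zero, by showing that the kinks cannot reach the data. Our mechanism is different: the network fits label noise before it can find the target.

\subsection{Three-layer Neural Networks with Scaling Parameters}
In this subsection and in Appendix~\ref{app:three}, $C$ denotes a universal constant. We describe the trained network by a weight function on random features. Let $Q$ be the law of $\omega=(w,\beta,\varsigma)$, where $(w,\beta)$ is standard Gaussian in $\R^{d+1}$ and $\varsigma$ is an independent uniform sign. For a function $U(\omega)\ge0$, define
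\[
\phi_\omega(x)=\varsigma\,\sigma_1'(w\cdot x+\beta),\qquad F_U(x)=\E_Q[U\phi_\omega(x)],\qquad H(U)=\E_Q[U\log U-U+1].
\]
Let $\langle\cdot,\cdot\rangle_t$ be the inner product averaged over the examples used at step $t$. Let $r_t=y-f_t$ be the residual of the actual network, and let $s_t^2=\langle r_t,r_t\rangle_t$. We define
\begin{equation}\label{eq:U}
U_0=1,\qquad U_{t+1}(\omega)=U_t(\omega)\big(1+\eta\langle r_t,\phi_\omega\rangle_t\big)^2,\qquad F_t=F_{U_t}.
\end{equation}
Our only condition on the width is
\begin{equation}\label{eq:width}
m\ge\exp\big(C_0\sqrt n/(2c-1)\big),
\end{equation}
where $C_0$ is a sufficiently large universal constant. The next four results control the four sources of error.

\begin{theorem}[Finite-width error]\label{thm:width}
Assume \eqref{eq:width}. There is an event $\cE$ of probability at least $1-2/n$ on which the following holds for GD and SGD. If $t\le n$ and $\eta\sum_{u<t}s_u\le\sqrt n$, then
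\[
\max_{i\le n}|f_t(x_i)-F_t(x_i)|\le1/n,\qquad |L(\hat f_t)-L(\hat F_t)|\le1/n .
\]
\end{theorem}

\begin{theorem}[Generalization error]\label{thm:gen}
With the supremum taken over all $U$ with $H(U)<\infty$,
\[
\E\sup_{U}\Big[L(\hat F_U)-L_S(\hat F_U)-\frac{3H(U)}{\sqrt n}\Big]\le\frac5{\sqrt n}.
\]
\end{theorem}

Let $(q_t)_{0\le t<n}$ be the probability vector proportional to $n+t$ for GD, and to $(1+36\eta^2)^{-t}$ for SGD.

\begin{theorem}[Optimization error]\label{thm:opt}
Assume \eqref{eq:width} and let $\eta=1/(20\sqrt n)$. Put $\lambda=3/\sqrt n$ for GD and $\lambda=0$ for SGD. On $\cE$, for every $U^*$ with $H(U^*)<\infty$,
\[
\sum_{t<n}q_t\Big[L_t(\hat F_t)-L_t(F_{U^*})+\lambda H(U_t)\Big]\le\frac{C(1+H(U^*))}{\sqrt n}.
\]
Moreover, $\eta\sum_{t<n}s_t\le\sqrt n$.
\end{theorem}

From now on, $p=2$ if $\sigma_1$ is the softplus and $p=3$ if $\sigma_1=\tanh$.

\begin{lemma}[Approximation error]\label{lem:approx}
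If $\cC_p(g)\le R$ with $R\ge2$, then $g=F_{U^*}$ on the unit sphere for some $U^*$ with $H(U^*)\le CR\log R$.
\end{lemma}

Together they yield our main result.

\begin{theorem}[Excess population risk]\label{thm:excess}
Consider the network \eqref{eq:three}, initialized by \eqref{eq:init}, and assume \eqref{eq:width}. Let $g$ be any two-layer NN with $\cC_p(g)\le R$, where $R\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Run GD or SGD with $\eta=1/(20\sqrt n)$, and stop at an independent time $\tau$ with law $(q_t)$. Then
\[
\E[L(\hat f_\tau)]-L(g)\le\frac{CR\log R}{\sqrt n}.
\]
\item Assume $L(g)=0$. Run SGD with $\eta=1/(C_1R\log R)$, where $C_1$ is a sufficiently large universal constant, and stop at a uniformly random time $\tau<n$. Then
\[
\E[L(\hat f_\tau)]\le\frac{C(R\log R)^2}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The case $\mu=0$]\label{cor:ball}
Let $g$ be a basic two-layer NN of any width $K$, with $c=1$ and $\|W^*\|_2\le\sqrt K$. In the setting of Theorem~\ref{thm:excess}(a), the following statements hold.
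\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\sigma_1$ is the softplus, then $\E[L(\hat f_\tau)]-L(g)=\cO(1/\sqrt n)$.
\item If $\sigma_1=\tanh$, the same rate holds when the rows of $W^*$ have norm $\cO(1)$. Without this condition, the rate is $\cO(n^{-1/3}\log n)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Optimality]
The rate $1/\sqrt n$ is the best dimension-free rate for any estimator. Let $x$ be uniform on $N=\lceil\sqrt n\rceil$ basis vectors, and let $y=\pm1$ have mean $\sigma(w\cdot x)/8$ with $w\in\{\pm N^{-1/2}\}^N$. Each basis vector is observed about $N$ times, so a constant fraction of the signs cannot be recovered. Assouad's lemma then gives excess risk $\Omega(1/N)$.
\end{remark}

\noindent\textbf{Discussion of the Results:} The algorithm in Theorem~\ref{thm:excess}(a) depends on neither $P$ nor $R$. On the distributions of Theorem~\ref{thm:lower}, the three-layer $\tanh$ network has excess risk $\cO(1/\sqrt n)$ within $n$ iterations. Every two-layer $\tanh$ network in that theorem then still has excess risk at least $n^{-\epsilon}$, with probability at least $1/2$.

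The network \eqref{eq:three} differs from the three-layer NN of \cite{wang} in three ways: it has biases, a trained output layer, and a scaling factor on the first layer. Its two weight matrices move very little. It learns by amplifying rare first-layer features, through the biases and the output layer. A polynomial width is not to be expected, since it would give a polynomial-time learner for a class that is believed to be hard \cite{klivans}.

\medskip\noindent\textbf{Comparison with the Existing Work:} The closest guarantee is that of Wei et al.\ \cite{wei}. They obtain polynomial convergence time at infinite width, using weight decay and a noise that continually resamples the neurons. Chizat and Bach \cite[Section~4]{cb20} and Telgarsky \cite{telgarsky} obtain multiplicative dynamics by training only the norms of the neurons. Here such dynamics arises from ordinary GD on all parameters.

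Earlier analyses of three-layer NNs treat smooth targets, with a complexity measure based on Taylor coefficients \cite{allen}, or use layer-wise training \cite{nichani}. GD can also simulate general learning algorithms when the architecture is built to encode them \cite{abbe}.

Several of our tools are known. Products of two parameters turn GD into exponentiated gradient \cite{amid,woodworth}, and early-stopped mirror descent was analyzed in \cite{vask}. The one-step inequality \eqref{eq:step} follows the analysis of Prod \cite{prod}. Theorem~\ref{thm:gen} follows \cite{meir}, and the double sum used for the entropy bound is modeled on the analysis of Bregman iteration \cite{osher}.

\section{Main Idea of the Proof}
\textbf{Two-layer Neural Networks.} We mix two problems on orthogonal coordinates. The second is pure label noise on $n$ basis vectors. GD memorizes it once $\eta t\,m^{1-2c}$ is of order $n$, and the damage is permanent.

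The first problem has alternating labels on a short arc. Smooth neurons are almost uncorrelated with these labels, which is a form of spectral bias \cite{rahaman}. They can therefore lower the empirical risk only by the sampling error, which is $o(1/n)$. The descent inequality then shows that the neurons move by $o(1)$ on average before the noise is memorized.

An average bound is not enough, because a few escaping neurons could learn the target. The key observation is that the force on a neuron lies, up to a negligible error, in a fixed finite-dimensional space of functions. Its average size thus controls its size on all but a negligible fraction of the neurons, for every width and scaling.

\medskip\noindent\textbf{Three-layer Neural Networks.} Suppose the biases of the $k$-th mirrored pair differ by $\sqrt2\delta_k$. The second layer sees only the difference of the two neurons, which is about $\delta_k\sigma_1'(w_k\cdot x+\beta_k)$, and it acts on these differences as an isometry. With $a\approx V\alpha$, we get
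\[
f_W(x)\approx\sum_k\alpha_k\delta_k\,\sigma_1'(w_k\cdot x+\beta_k).
\]
GD multiplies $\delta_k\pm\alpha_k$ by $1\pm\eta$ times the correlation of the $k$-th feature with the residual. This gives \eqref{eq:U}. An exponentially rare feature can therefore become dominant in polynomially many steps. In a two-layer NN the outgoing weights of a pair move independently, and the gradient does not take this product form.

The standard regret bound for \eqref{eq:U} suffices for SGD. For GD we also need to bound $H(U_t)$, which the regret bound does not control. We obtain this from a second inequality, whose error terms cancel against a spare quadratic term in the regret bound.

\section{Conclusion}
We have shown that GD on two-layer NNs with fixed output weights attains no dimension-free polynomial rate on the norm ball, whatever the width and the scaling. A three-layer NN attains the optimal rate in $n$ iterations.

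Three questions remain. First, Theorem~\ref{thm:lower}(b) has a limited time horizon, and neither part of that theorem covers ReLU or an initial variance that grows with $n$. Second, our upper bound uses a random stopping time, and we do not know whether the last iterate has the same rate. Third, the upper bound relies on mirroring, and it would be interesting to decide what happens with fully independent weights.

{\small
\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem{allen} Z. Allen-Zhu, Y. Li, and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. \emph{NeurIPS}, 2019.
\bibitem{amid} E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
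\bibitem{barron} A. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning}, 1994.
\bibitem{prod} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{chizatL} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem{chizatS} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 2022.
\bibitem{cb18} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{cb20} L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem{lazy} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
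\bibitem{holz} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 2022.
\bibitem{klivans} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{JCSS}, 2009.
\bibitem{lei} Y. Lei, R. Jin, and Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. \emph{NeurIPS}, 2022.
\bibitem{mei} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem{meir} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{nichani} E. Nichani, A. Damian, and J. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. \emph{NeurIPS}, 2023.
\bibitem{osher} S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul.}, 2005.
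\bibitem{petit} R. Petit, C. Poon, and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{rahaman} N. Rahaman et al. On the spectral bias of neural networks. \emph{ICML}, 2019.
\bibitem{richards} D. Richards and I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem{failures} S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. \emph{ICML}, 2017.
\bibitem{telgarsky} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
\bibitem{vask} T. Va\v{s}kevi\v{c}ius, V. Kanade, and P. Rebeschini. The statistical complexity of early-stopped mirror descent. \emph{NeurIPS}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
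\bibitem{wang} P. Wang, Y. Lei, D. Wang, Y. Ying, and D.-X. Zhou. Generalization guarantees of gradient descent for multi-layer neural networks. arXiv:2305.16891, 2023.
\bibitem{wei} C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem{woodworth} B. Woodworth et al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{yehudai} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
\bibitem{zhou1} J. Zhou, P. Wang, Y. Lei, Y. Ying, and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.
\bibitem{zhou2} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, and Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
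\end{thebibliography}}

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs of Two-layer Neural Networks}\label{app:two}
Fix an integer $j\ge40$ with $40/j<\epsilon$, and put $c_0=\sigma'(3)^2/2$. In this appendix, constants depend only on $j$, and $n$ is sufficiently large in terms of $j$. We write $\avg_k$ for the average over the neurons and set
\[
\rho=n^{-5/j},\qquad \nu=\rho^4,\qquad \kappa=m^{1-c}\ge1,\qquad \gamma=\eta m^{1-2c}\le1/3 .
\]
Note that $\nu^2=n^{-40/j}\ge1/n$.

\subsection{Construction of the Distributions}
Let $x(\vartheta)=(\cos\vartheta,\sin\vartheta)$. For $l=0,\dots,j$, define
\[
x^{(l)}=x(l\rho),\qquad y^{(l)}=(-1)^l\nu,\qquad p_l=2^{-j}\binom jl .
\]
The distribution $P_2$ gives mass $p_l$ to $(x^{(l)},y^{(l)})$. With probability $1/2$, the distribution $P_1$ draws from $P_2$, embedded in the first two coordinates of $\R^{n+2}$. Otherwise it draws $x$ uniformly from $e_3,\dots,e_{n+2}$, with an independent uniform label $\pm c_0$.

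To represent the regression function, take $w_i=(\Lambda/\rho)\,x((i-\frac12)\rho+\frac\pi2)$ for $i=0,\dots,j$. Then
\[
w_i\cdot x^{(l)}=(\Lambda/\rho)\sin\big((l-i+\tfrac12)\rho\big).
\]
This number has absolute value at least $\Lambda/4$, and it is positive exactly when $l\ge i$. The matrix of these signs is invertible, as one sees by subtracting consecutive rows. Hence, for a large constant $\Lambda$, the matrix $(\sigma(w_i\cdot x^{(l)}))$ has an inverse of norm at most $C$.

There are therefore coefficients $|\alpha_i|\le C\nu$ such that $g=\sum_i\alpha_i\sigma(w_i\cdot x)$ interpolates the points $(x^{(l)},y^{(l)})$. This function vanishes at $e_3,\dots,e_{n+2}$, so it is the regression function of both distributions. Finally, $\cC_3(g)\le C\nu\rho^{-3}\le1$.

\subsection{Proofs of Lower Bounds}
\begin{lemma}[Slow learning]\label{lem:slow}
In either setting of Theorem~\ref{thm:lower}, with probability at least $0.7$, every $t$ with $\gamma t\le n/c_0$ satisfies
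\begin{equation}\label{eq:corr}
\Big|\sum_lp_ly^{(l)}f_t(x^{(l)})\Big|\le n^{-2}
\end{equation}
and $\max_l|f_t(x^{(l)})|\le1$.
\end{lemma}
\begin{proof}
In the basic model, the first two coordinates of the weights evolve independently of the others. Both settings can thus be written as follows.

A neuron is $\theta=(a,v)$, where $v$ consists of its first two weights and, in the full model, its bias. Let $\tilde x(\vartheta)$ be $x(\vartheta)$, with a coordinate $1$ appended in the full model, and let $\varphi_l(\theta)=a\sigma(v\cdot\tilde x(l\rho))$. The output at $x^{(l)}$ is $f_l=\kappa\avg_k\varphi_l(\theta_k)$. Let $\hat p_l$ be the empirical frequency of $x^{(l)}$, let $r_l=y^{(l)}-f_l$, and let $\mathcal L=\frac12\sum_l\hat p_lr_l^2$. GD updates the $i$-th coordinate of neuron $k$ by
\[
\Delta\theta_{k,i}=\frac\gamma\kappa\lambda_iX_i(\theta_k),\qquad X(\theta)=\sum_l\hat p_lr_l\nabla\varphi_l(\theta),
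\]
where $\lambda_i\in[0,1]$ is the relative step size. Put $N=\avg_k\sum_i\lambda_iX_i(\theta_k)^2$. We add a subscript to $\mathcal L$ and $N$ to indicate time.

\emph{Step 1: a finite-dimensional space.} Let $\mathcal V$ be the span of the functions
\[
v\mapsto\partial_\vartheta^h\,\sigma(v\cdot\tilde x(\vartheta))\big|_{\vartheta=0},\qquad 0\le h<j,
\]
and of their first partial derivatives in $v$. Fix a norm on $\mathcal V$. All derivatives of $\sigma$ are bounded, so $|\Psi(v)|\le C\|\Psi\|(1+\|v\|_2)^j$ for $\Psi\in\mathcal V$.

Since $\mathcal V$ has finite dimension, evaluation at finitely many points $z_1,\dots,z_J$ is injective on it. By continuity, there is $r_0\le1/10$ such that
\begin{equation}\label{eq:norming}
\|\Psi\|\le C\max_h|\Psi(z_h')|\quad\text{for all }\Psi\in\mathcal V,\text{ whenever }\|z_h'-z_h\|_2\le2r_0\text{ for all }h .
\end{equation}
None of these objects depends on $n$ or $m$.

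\emph{Step 2: the good event.} Call a neuron \emph{typical} if initially $\|v_k\|_2\le\log n$. Each of the following events has probability at least $0.9$.
\begin{itemize}[leftmargin=*]
\item The fraction of atypical neurons is at most $n^{-10}$. This follows from the Gaussian tail and Markov's inequality.
\item We have $\sum_l(\hat p_l-\pi_0p_l)^2\le10/n$, where $\pi_0\in\{1/2,1\}$ is the total mass of the arc. This follows from Markov's inequality and implies $\hat p_l\ge1/C$.
\item Either $m$ is less than a constant $m_0$, or each ball $B(z_h,r_0)$ initially contains at least $m/C$ of the $v_k$. This follows from the law of large numbers.
\end{itemize}
On their intersection, we prove by induction that for $\gamma t\le n/c_0$,
\begin{equation}\label{eq:ind}
\mathcal L_t\le2\nu^2,\qquad\text{and every typical neuron is within }r_0/2\text{ of its initial value.}
\end{equation}
We obtain \eqref{eq:corr} along the way. Both hold at $t=0$, because $f_0=0$. Suppose \eqref{eq:ind} holds up to time $t$, and $\gamma(t+1)\le n/c_0$.

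\emph{Step 3: the correlation stays small.} Each step changes $a_k$ by at most $2\nu\gamma/\kappa$. Up to time $t+1$, all neurons therefore satisfy $|a_k|\le n$ and have moved by at most $Cn^2/\kappa$. The last step moves a typical neuron by at most $C\nu$, so it remains within $r_0$ of its initial value.

Let $\Phi=\sum_lp_ly^{(l)}\varphi_l$. It is a multiple of a $j$-th finite difference in $\vartheta$ with spacing $\rho$. Hence $\|\nabla\Phi\|_2\le C(\rho\log n)^j$ within $r_0$ of the initial value of a typical neuron. Also, $\|\nabla\Phi\|_2\le Cn$ whenever $|a|\le n$. Since $\avg_k\Phi(\theta_k)=0$ initially, at time $t+1$ we have
\[
\big|\kappa\avg_k\Phi(\theta_k)\big|\le Cn^2\big(n^{-5}\log^jn+n^{-9}\big)\le n^{-2}.
\]
This is \eqref{eq:corr}. Maximizing a quadratic in each $f_l$ then gives
\begin{equation}\label{eq:avail}
\mathcal L_0-\mathcal L_{t+1}=\pi_0\sum_lp_ly^{(l)}f_l+\sum_l\Big[(\hat p_l-\pi_0p_l)y^{(l)}f_l-\tfrac12\hat p_lf_l^2\Big]\le\frac{C\nu^2}n .
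\end{equation}

\emph{Step 4: the average force is small.} Consider a step $u\le t$. We have
\[
\avg_k\|\Delta\theta_k\|_2^2\le\gamma^2N_u/\kappa^2,\qquad \|\nabla\varphi_l\|_2^2\le1+2a^2,\qquad \|\nabla^2\varphi_l\|_2\le C(1+|a|).
\]
Throughout the step, $|a_k|\le1.1$ for typical neurons and $|a_k|\le n$ for the others. The Cauchy--Schwarz inequality therefore gives $|\Delta f_l|\le2\gamma\sqrt{N_u}$. Taylor's formula, applied separately to the two kinds of neurons, gives
\[
\sum_l\hat p_lr_l\Delta f_l\ge\gamma N_u-C\nu\gamma^2N_u-C\gamma n^{-7}.
\]
Since $\gamma\le1/3$, it follows that $\mathcal L_{u+1}\le\mathcal L_u-\gamma N_u/4+\gamma n^{-6}$. Summing over $u$ yields $\mathcal L_{t+1}\le\mathcal L_0+n^{-4}\le2\nu^2$. With \eqref{eq:avail}, it also yields $\sum_{u\le t}\gamma N_u\le C\nu^2/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\sum_{u\le t}\gamma\sqrt{N_u}\le C\nu .
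\end{equation}

\emph{Step 5: the force on each typical neuron is small.} We claim that at every time $u\le t$, every typical neuron satisfies
\begin{equation}\label{eq:sup}
\sqrt{\lambda_i}\,|X_i(\theta_k)|\le C\big(\sqrt{N_u}+\rho^j\big)\log^jn .
\end{equation}
For $m<m_0$ this follows from the definition of $N_u$. Otherwise, note that $X_i(\theta)$ equals $Y_i(v)$ for the coordinate $a$, and $aY_i(v)$ for the other coordinates, for some function $Y_i$. Taylor expansion in $\vartheta$ gives $\Psi_i\in\mathcal V$ with
\[
|Y_i(v)-\Psi_i(v)|\le C\rho^j(1+\|v\|_2)^j .
\]
The neurons that started in $B(z_h,r_0)$ are typical, so they now lie in $B(z_h,2r_0)$ and have $|a_k|\ge1/2$. There are at least $m/C$ of them, so one satisfies $\lambda_iY_i(v_k)^2\le CN_u$. By \eqref{eq:norming}, $\sqrt{\lambda_i}\|\Psi_i\|\le C(\sqrt{N_u}+\rho^j)$. The growth bound of Step 1 now gives \eqref{eq:sup}.

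By \eqref{eq:length}, \eqref{eq:sup} and $\kappa\ge1$, a typical neuron has moved by at most $C(\nu+n\rho^j)\log^jn\le r_0/2$ at time $t+1$. This closes the induction. Finally, $\mathcal L_t\le2\nu^2$ and $\hat p_l\ge1/C$ give $|f_l|\le C\nu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $g$ is the regression function, $L(f)-L(g)=\frac12\E(f(x)-g(x))^2$. If $\gamma t\le n/c_0$, Lemma~\ref{lem:slow} shows that the arc contributes at least $\frac14(\nu^2-2n^{-2})\ge n^{-\epsilon}$, with or without clipping. This proves (b), and it proves (a) for these values of $t$.

For larger $t$, call $e_i$ with $i\ge3$ \emph{good} if it occurs exactly once in $S$ and at least half of the neurons initially satisfy $|w_k\cdot e_i|\le2$. The expected number of these vectors that occur exactly once is at least $0.3n$, and this number concentrates by the bounded differences inequality. By Markov's inequality, the second condition has probability at least $0.9$. It is independent over $i$ and independent of $S$. Thus there are at least $n/5$ good vectors with probability $1-o(1)$.

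Fix a good $e_i$, write $u_k=w_k\cdot e_i$, and let $r$ be the residual of its example. One step changes $u_k$ by $\gamma a_kr\sigma'(u_k)/(\kappa n)$. By the mean value theorem, it multiplies $r$ by
\[
1-\frac\gamma n\avg_k\sigma'(u_k)\sigma'(\bar u_k),
\]
where $\bar u_k$ lies between the old and new values of $u_k$. The average belongs to $[c_0,1]$ as long as every $u_k$ has moved by at most $1$.

By induction, $|r|\le c_0(1-c_0\gamma/n)^t$ at time $t$, and every $u_k$ moves by at most $1/\kappa\le1$ in total. For $\gamma t\ge n/c_0$ we conclude that $|f_t(e_i)|\ge|\hat f_t(e_i)|\ge c_0/2$, whereas $g(e_i)=0$. The good vectors then contribute at least $c_0^2/80\ge n^{-\epsilon}$ to the excess risk.
\end{proof}

\section{Proofs of Three-layer Neural Networks}\label{app:three}
Both choices of $\sigma_1$ satisfy $0\le\sigma_1'\le1$, $|\sigma_1''|\le1$ and $|\sigma_1(z)|\le1+|z|$. We write $\lesssim$ for an inequality up to a universal constant. Let $M(U)=\E_QU$. Then $|F_U|\le M(U)\le H(U)+2$, because $u\le u\log u-u+e$.

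\subsection{Proofs of Finite-width Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $\zeta=m^{-(2c-1)/4}$ and $E=e^{\sqrt n}$. By \eqref{eq:width}, $\zeta\le E^{-C_0/4}$. Let $w_k$ be the rows of $G$, and let $\psi(x)\in\R^m$ have entries $\psi_k(x)=\sigma_1'(w_k\cdot x+\beta_k)$. Products of vectors are taken entrywise.

\emph{Step 1: the event $\cE$.} Standard Gaussian bounds \cite[Theorems 3.1.1 and 4.6.1]{vershynin} show that with probability at least $1-1/n$,
\begin{equation}\label{eq:V}
\|V^\top V-I\|_{\rm op}\lesssim m^{-1/2},\qquad\text{and every row of }V\text{ has norm}\lesssim m^{-1/2}.
\end{equation}
Call $x$ \emph{regular} if $\|Gx+\beta\|_2^2\le4m$. By Chebyshev's inequality, a fixed unit vector is regular with probability at least $1-2/m$. Define
\[
D(x)=\mathbf 1\{x\text{ is not regular}\}+\max_{h\le2n}\ \max_{i_1,\dots,i_h}\Big|\frac1m\sum_{k=1}^m(Z_k-\E Z_k)\Big|,\qquad Z_k=\psi_k(x)\prod_{u=1}^h\psi_k(x_{i_u}),
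\]
where the expectation is over the initialization. There are at most $(n+1)^{2n}$ distinct products, and $Z_k\in[0,1]$. Hoeffding's maximal inequality gives $\E D(x)\lesssim\sqrt{n\log(2n)/m}$ for fixed $S$ and $x$. By Markov's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:D}
\sum_iD(x_i)+\int D\,dP\le\zeta .
\end{equation}
Let $\cE$ be the event that \eqref{eq:V} and \eqref{eq:D} hold. On $\cE$, all training inputs are regular.

\emph{Step 2: the comparison sequence.} Define $\alpha,\delta\in\R^m$ at time $t$ by
\[
\delta_k\pm\alpha_k=\sqrt{2/m}\,\prod_{u<t}\big(1\pm\eta\langle r_u,\psi_k\rangle_u\big).
\]
One step adds $\eta\delta_k\langle r_t,\psi_k\rangle_t$ to $\alpha_k$ and $\eta\alpha_k\langle r_t,\psi_k\rangle_t$ to $\delta_k$. Under the hypothesis of the theorem, $\|\alpha\|_\infty+\|\delta\|_\infty\lesssim E/\sqrt m$ up to time $t$.

Let $A=m^{-c}W^{(1)}$ and $B=m^{-c}W^{(2)}$, with initial values $A_0$ and $B_0$. Put $\tilde a=V\alpha$ and $\tilde b=(\beta+\delta/\sqrt2,\ \beta-\delta/\sqrt2)$, and define
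\[
e_t=\|a-\tilde a\|_2+\|b-\tilde b\|_2+\|A-A_0\|_2+\sqrt m\,\|B-B_0\|_2 .
\]
By \eqref{eq:init}, $e_0=0$.

\emph{Step 3: forward and backward passes.} Suppose $e_t\le1$, let $x$ be regular, and put $e'=e_t+E^2\zeta$. Write
\[
\xi=Ax+b,\qquad h=\sigma_1(\xi),\qquad z=Bh,\qquad J=\sigma'(z)a,\qquad \chi=\sigma_1'(\xi)\,(B^\top J).
\]
The gradients of $f$ with respect to $a$, $b$, $A$ and $B$ are $\sigma(z)$, $\chi$, $\chi x^\top$ and $Jh^\top$. Let $\xi^0=(Gx+\beta,Gx+\beta)$, $\tilde\xi=A_0x+\tilde b$ and $\tilde z=V(\delta\psi)$. Then $\|\xi-\tilde\xi\|_2\le e_t$, $\|\xi-\xi^0\|_2\lesssim E$ and $\|h\|_2\lesssim\sqrt m$. We decompose
\[
z-\tilde z=(B-B_0)h+B_0\big(h-\sigma_1(\tilde\xi)\big)+\big(B_0\sigma_1(\tilde\xi)-\tilde z\big).
\]
The first two terms have norm $\lesssim e_t$. In the third, the zeroth-order terms of each mirrored pair cancel, so Taylor's formula bounds its norm by $C\|\delta^2\|_2\lesssim E^2/\sqrt m$. Hence $\|z-\tilde z\|_2\lesssim e'$.

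By \eqref{eq:V}, $\|\tilde z\|_2+\|\tilde a\|_2\lesssim E$ and $\|\tilde z\|_\infty+\|\tilde a\|_\infty\lesssim E/\sqrt m$. Since $|\sigma(u)-u|\le u^2$ and $|\sigma'(u)-1|\le|u|$, we obtain
\begin{equation}\label{eq:fwd}
\|\sigma(z)-\tilde z\|_2\le\|z-\tilde z\|_2+\|\tilde z\|_\infty\|\tilde z\|_2\lesssim e',\qquad
\|J-\tilde a\|_2\le e_t+\|z\|_2\|\tilde a\|_\infty\lesssim e'.
\end{equation}
Let $\bar\alpha=(\alpha,-\alpha)/\sqrt2$. By \eqref{eq:V} and \eqref{eq:fwd},
\[
\|B^\top J-\bar\alpha\|_2\le\|B^\top(J-\tilde a)\|_2+\|(B-B_0)^\top\tilde a\|_2+\|(V^\top V-I)\alpha\|_2\lesssim e'.
\]
Therefore
\begin{equation}\label{eq:bwd}
\|\chi-(\alpha\psi,-\alpha\psi)/\sqrt2\|_2\le\|B^\top J-\bar\alpha\|_2+\|\xi-\xi^0\|_2\|\bar\alpha\|_\infty\lesssim e'.
\end{equation}

\emph{Step 4: accumulation of the errors.} By \eqref{eq:fwd} and \eqref{eq:bwd}, the updates of $a$ and $b$ differ from those of $\tilde a$ and $\tilde b$ by at most $C\eta s_te'$. The effective step size of $A$ and $B$ is $\eta m^{-2c}$. Thus $A$ and $\sqrt mB$ change by at most $C\eta s_tm^{1-2c}E$. Altogether,
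\[
e_{t+1}\le e_t+C\eta s_t(e_t+E^2\zeta).
\]
Since $\eta\sum_{u<t}s_u\le\sqrt n$, induction gives $e_t\le E^C\zeta\le1$ when $C_0$ is large. For regular $x$, \eqref{eq:V} and \eqref{eq:fwd} now give
\[
\Big|f_t(x)-\sum_k\alpha_k\delta_k\psi_k(x)\Big|\le E^C\zeta .
\]
Finally, $m\alpha_k\delta_k=\frac12[U_t(w_k,\beta_k,1)-U_t(w_k,\beta_k,-1)]$. This is a polynomial of degree at most $2n$ in $\psi_k(x_1),\dots,\psi_k(x_n)$. Its coefficients do not depend on $k$, and their absolute values sum to at most $\prod_{u<t}(1+\eta s_u)^2\le E^2$. Hence
\[
\Big|\sum_k\alpha_k\delta_k\psi_k(x)-F_t(x)\Big|\le E^2D(x).
\]
This bound holds for all such coefficients, so their dependence on the initialization is harmless. Both claims now follow from \eqref{eq:D} and \eqref{eq:width}, because the clipped loss is $2$-Lipschitz and bounded by $2$.
\end{proof}

\subsection{Proofs of Generalization Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
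Let $\lambda=3/\sqrt n$, let $\varepsilon_i$ be independent uniform signs, and put $Z(\omega)=\frac1n\sum_i\varepsilon_i\phi_\omega(x_i)$. We use the following contraction inequality \cite{meir}. For any functional $\Xi$, any functionals $h_i$, and any $2$-Lipschitz functions $\ell_i$,
\[
\E\sup_U\Big[\Xi(U)+\sum_i\varepsilon_i\ell_i(h_i(U))\Big]\le\E\sup_U\Big[\Xi(U)+2\sum_i\varepsilon_ih_i(U)\Big].
\]
Symmetrization, with half of the penalty assigned to each sample, and contraction bound the expectation in the theorem by
\[
2\,\E\sup_U\Big[2\E_Q[UZ]-\frac\lambda2H(U)\Big]=\lambda\,\E\,\E_Q\big[e^{4Z/\lambda}-1\big]\le\lambda\big(e^{8/(\lambda^2n)}-1\big)\le\frac5{\sqrt n}.
\]
The equality holds because the convex conjugate of $u\log u-u+1$ is $e^v-1$. The next step is Hoeffding's lemma.
\end{proof}

\subsection{Proofs of Optimization Bounds}
Write $H_t=H(U_t)$, $M_t=M(U_t)$, $H^*=H(U^*)$ and $M^*=M(U^*)$. Let $\|\cdot\|_t$ be the norm of $\langle\cdot,\cdot\rangle_t$. Define
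\[
\Delta_t=F_t-F_{U^*},\qquad \xi_t=F_t-f_t,\qquad v_t(\omega)=\langle r_t,\phi_\omega\rangle_t,\qquad D_t=\E_Q\Big[U^*\log\frac{U^*}{U_t}-U^*+U_t\Big].
\]
Then $|v_t|\le s_t$, $D_t\ge0$ and $D_0=H^*$. The inequality $u^*\log(u^*/u)-u^*+u\ge u/2-u^*$ gives $M_t\le2D_t+2M^*$. If $\eta s_t\le1/2$, then $\log(1+\eta v_t)\ge\eta v_t-\eta^2v_t^2$, and \eqref{eq:U} yields
\begin{equation}\label{eq:step}
D_{t+1}-D_t\le2\eta\langle r_t,\Delta_t\rangle_t+\eta^2s_t^2(2M^*+M_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Step 1: a priori bounds.} Suppose that $|\xi_u|\le1/n$ on the sample and $\eta M_u\le1$ for all $u\le t$. Since $F_u=y+\xi_u-r_u$, we have $\langle r_u,F_u\rangle_u\le2s_u-s_u^2$. Hence
\[
M_{u+1}\le M_u+2\eta\langle r_u,F_u\rangle_u+\eta^2s_u^2M_u\le M_u+\eta(4s_u-s_u^2)\le M_u+8\eta-\eta s_u^2/2 .
\]
Summing gives $M_{t+1}+\frac\eta2\sum_{u\le t}s_u^2\le1+8\eta n$. With $\eta=1/(20\sqrt n)$, this implies
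\begin{equation}\label{eq:apriori}
\eta M_{t+1}\le0.07,\qquad \sum_{u\le t}s_u^2\le56n,\qquad \eta\sum_{u\le t}s_u\le\sqrt n .
\end{equation}
Theorem~\ref{thm:width} now gives $|\xi_{t+1}|\le1/n$ on the sample. By induction, these bounds hold for all $t<n$. They also give $\eta s_t\le\eta(2+M_t)\le1/2$ and $2\eta^2\sum_ts_t^2\le0.28$.

\emph{Step 2: the regret inequality.} Let $X_t=L_t(F_t)-L_t(F_{U^*})$ and $\hat X_t=L_t(\hat F_t)-L_t(F_{U^*})$. Expanding the square gives
\begin{equation}\label{eq:square}
\langle y-F_{U^*},\Delta_t\rangle_t=-X_t+\tfrac12\|\Delta_t\|_t^2,\qquad r_t=(y-F_{U^*})-\Delta_t+\xi_t .
\end{equation}
Since $|y|\le1$, we have $X_t\ge\hat X_t+\frac12\|F_t-\hat F_t\|_t^2$ and $s_t^2\le18+2\|F_t-\hat F_t\|_t^2$. We substitute these relations into \eqref{eq:step} and use $2\eta M_t\le1$ to obtain
\begin{equation}\label{eq:regret}
D_{t+1}-D_t\le-2\eta\hat X_t-\eta\|\Delta_t\|_t^2+18\eta^2M_t+2\eta^2s_t^2M^*+\frac{2\eta}n\|\Delta_t\|_t .
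\end{equation}

\emph{Step 3: SGD.} Using $M_t\le2D_t+2M^*$ and maximizing over $\|\Delta_t\|_t$ in \eqref{eq:regret}, we get
\[
D_{t+1}\le(1+36\eta^2)D_t-2\eta\hat X_t+\eta^2M^*(36+2s_t^2)+\eta/n^2 .
\]
Multiply by $(1+36\eta^2)^{-t-1}\in[1/2,1]$ and sum over $t<n$. This yields $\eta n\sum_tq_t\hat X_t\le H^*+M^*+1$, which proves the claim for SGD.

\emph{Step 4: GD.} The inner product no longer depends on $t$, and we drop its subscript. Let $\Theta_t=2\eta\sum_{u<t}v_u$. By Step 1, $\Theta_t-1\le\log U_t\le\Theta_t$. Young's inequality gives $\E_Q[U^*\log U_t]\le H^*-1+M_t$. Therefore
\[
H_t\le\E_Q[U_t\Theta_t]-M_t+1\le H^*+M^*+\E_Q[(U_t-U^*)\Theta_t]=H^*+M^*+2\eta\sum_{u<t}\langle r_u,\Delta_t\rangle .
\]
We insert \eqref{eq:square} and sum over $t$. The cross terms satisfy
\[
-2\sum_t\sum_{u<t}\langle\Delta_u,\Delta_t\rangle=\sum_t\|\Delta_t\|^2-\Big\|\sum_t\Delta_t\Big\|^2\le\sum_t\|\Delta_t\|^2 .
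\]
Since $t+1\le n$ and $\hat X_t\le X_t$, we arrive at
\[
\sum_t(H_t+2\eta t\hat X_t)\le n(H^*+M^*)+\eta n\sum_t\|\Delta_t\|^2+2\eta\sum_t\|\Delta_t\| .
\]
Now add $n$ times the sum of \eqref{eq:regret} over $t$. The terms $\eta n\sum_t\|\Delta_t\|^2$ cancel. Using $\|\Delta_t\|\le M_t+M^*$ and $18\eta^2n+4\eta\le1/4$, we get
\[
\sum_t\big(H_t+2\eta(n+t)\hat X_t\big)\le2nH^*+3nM^*+\tfrac14\sum_tM_t .
\]
Since $M\le H+2$, it follows that $\sum_t(\frac34H_t+2\eta(n+t)\hat X_t)\le Cn(1+H^*)$. Divide by $2\eta\sum_t(n+t)$. The coefficient of $\hat X_t$ becomes $q_t$, and that of $H_t$ is at least $3q_t/(16\eta n)\ge3q_t/\sqrt n$. This proves the claim for GD.
\end{proof}

\subsection{Proofs of Excess Risk Bounds}
We begin with a one-dimensional deconvolution.

\begin{lemma}\label{lem:LP}
Let $K$ be a real Schwartz function whose Fourier transform has no real zeros. For every real Schwartz function $F$ there are real functions $\psi_j$ such that $F(z)=\sum_{j\ge0}\int K(2^jz-b)\psi_j(b)\,db$ and, for all $r\ge1$,
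\[
\sum_{j\ge0}\int(4^jr^2+b^2)|\psi_j(b)|\,db\le C_K\int(r^2+z^2)\big(|F(z)|+|F^{(4)}(z)|\big)\,dz .
\]
\end{lemma}
\begin{proof}
Denote the last integral by $I$. Take an even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_j(z)=2^j\chi(2^jz)$, $F_0=\chi_0*F$ and $F_j=(\chi_j-\chi_{j-1})*F$. Then $F=\sum_jF_j$.

For $j\ge1$ the multiplier vanishes near the origin. Hence $F_j$ is the convolution of $2^{-4j}F^{(4)}$ with $2^j\tilde\chi(2^j\cdot)$, for a fixed Schwartz function $\tilde\chi$. It follows that $\int(r^2+z^2)|F_j|\lesssim2^{-4j}I$ for all $j\ge0$.

Let $\tilde K$ be a real Schwartz function whose Fourier transform is the reciprocal of that of $K$ on $[-2,2]$. Set $\psi_j=\tilde K*F_j(2^{-j}\cdot)$. The spectrum of $F_j(2^{-j}\cdot)$ lies in $[-2,2]$, so $(K*\psi_j)(2^jz)=F_j(z)$. Moreover,
\[
\int(4^jr^2+b^2)|\psi_j|\le C_K8^j\int(r^2+z^2)|F_j|\le C_K2^{-j}I .
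\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\Gamma(z)=\E\,\sigma_1'(z+\sqrt2Z)$, where $Z\sim N(0,1)$. We first construct a signed measure $\nu$ such that, on the unit sphere,
\begin{equation}\label{eq:rep}
g(x)=\int\Gamma(\bar w\cdot x+\bar\beta)\,d\nu(\bar w,\bar\beta),\qquad\int(1+\|\bar w\|_2^2+\bar\beta^2)\,d|\nu|\lesssim R .
\end{equation}
By linearity, it suffices to represent one neuron $\sigma(w\cdot x)$ at cost $\lesssim r^p$, where $r=1+\|w\|_2$.

If $\sigma_1=\tanh$, then $\Gamma$ is a Schwartz function with Fourier transform $\pi u\,e^{-u^2}/\sinh(\pi u/2)>0$. Apply Lemma~\ref{lem:LP} with $K=\Gamma$ and $F(z)=\sigma(z)\varrho(z/r)$, where $\varrho$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$. Substituting $z=w\cdot x$ gives a representation with $\bar w=2^jw$ and cost $\lesssim r^3$.

If $\sigma_1$ is the softplus, then $\Gamma'$ is a Schwartz function with Fourier transform $\pi u\,e^{-u^2}/\sinh(\pi u)>0$. Apply Lemma~\ref{lem:LP} with $K=\Gamma'$ and $F=\sigma'$, and integrate from $-\infty$. Since $\Gamma(0)=1/2$, this gives
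\[
\sigma(z)=-2\Gamma(0)+\sum_j2^{-j}\int\Gamma(2^jz-b)\psi_j(b)\,db .
\]
Substituting $z=w\cdot x$ gives cost $\lesssim r^2$. This proves \eqref{eq:rep}.

Next, let $U_{\bar w,\bar\beta,\bar\varsigma}$ be the density with respect to $Q$ of the law under which $(w,\beta)$ is a standard Gaussian shifted by $(\bar w,\bar\beta)$ and $\varsigma=\bar\varsigma$. For this density and for $\|x\|_2=1$,
\[
F_U(x)=\bar\varsigma\,\Gamma(\bar w\cdot x+\bar\beta),\qquad\E_Q[U\log U]=\tfrac12(\|\bar w\|_2^2+\bar\beta^2)+\log2 .
\]
Let $U^*$ be the integral of these densities against $|\nu|$, with $\bar\varsigma$ equal to the sign of $\nu$. Then $F_{U^*}=g$, and $M^*\lesssim R$ is the total mass of $|\nu|$. Convexity of $u\log u$ and \eqref{eq:rep} give $H(U^*)\le M^*\log M^*+CR\lesssim R\log R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Take $U^*$ from Lemma~\ref{lem:approx}. The clipped loss is at most $2$, so the complement of $\cE$ contributes $\cO(1/n)$ to each expectation below.

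\textbf{Part (a).} By Theorem~\ref{thm:opt}, the hypothesis of Theorem~\ref{thm:width} holds for all $t\le n$. For GD, let $\Sigma\ge-2$ be the supremum in Theorem~\ref{thm:gen}. On $\cE$,
\[
\sum_tq_tL(\hat f_t)\le\frac1n+\Sigma+\sum_tq_t\Big[L_S(\hat F_t)+\frac{3H_t}{\sqrt n}\Big]\le\Sigma+L_S(g)+\frac{C(1+H^*)}{\sqrt n}.
\]
Taking expectations proves the claim.

For SGD, Theorems~\ref{thm:width} and~\ref{thm:opt} give $\sum_tq_t[L_t(\hat f_t)-L_t(g)]\le C(1+H^*)/\sqrt n$ on $\cE$. The example used at step $t$ is independent of $f_t$, so $\E L_t(\hat f_t)=\E L(\hat f_t)$. The claim follows by taking expectations.

\textbf{Part (b).} Choose $C_1$ so that $\Lambda:=1/(8\eta)\ge H^*+M^*+1$. Since $y=g(x)$ almost surely, $r_t=\xi_t-\Delta_t$. We work on $\cE$ and show by induction that $D_t\le H^*+1$ and $|\xi_t|\le1/n$ on the sample.

If this holds up to time $t$, then $M_t\le2\Lambda$ and $\eta s_t\le\eta(2+M_t)\le1/2$. Inequality \eqref{eq:step} gives
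\[
D_{t+1}\le D_t-\eta s_t^2+\eta/n^2+4\Lambda\eta^2s_t^2=D_t-\eta s_t^2/2+\eta/n^2 .
\]
Summing shows that $D_{t+1}\le H^*+1$ and $\eta\sum_{u\le t}s_u^2\le2\Lambda$. Hence $\eta\sum_{u\le t}s_u\le\sqrt{2\Lambda\eta n}\le\sqrt n$, and Theorem~\ref{thm:width} closes the induction. Finally,
\[
\frac1n\sum_tL_t(\hat f_t)\le\frac1{2n}\sum_ts_t^2\le\frac{8\Lambda^2}n,
\]
and we take expectations as in part (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Part (a) follows from $\cC_2(g)\le4$. For part (b), let $g_r$ be obtained by deleting the neurons with $\|w_k\|_2>r$. Then $\cC_3(g_r)\le4(1+r)$, which proves the first statement. The deleted neurons form a fraction at most $r^{-2}$, so $L(g_r)\le L(g)+2r^{-2}$. The choice $r=n^{1/6}$ proves the second statement.
\end{proof}

\end{document}
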